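\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\softmax}{softmax}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A Sharp Threshold for the Minimax Optimality of Natural Policy Gradient, with a Tight Lower Bound for the Unbiased Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural policy gradient (NPG) normally evaluates the current policy and then updates it. The sample-based NPG that Barua and Khodadadian proved nearly minimax optimal differs in one respect. It sweeps backward through the horizons and evaluates the policy it has just updated on the same samples, which biases its critic upward. We ask whether this difference matters, and show that it is worth a factor of the horizon. Consider tabular Markov decision processes with $S$ states, $A$ actions, horizon $H$, and generative access. With the unbiased critic, NPG needs $\Theta(SAH^5\log A/\eps^2)$ transition queries to reach an expected optimality gap of $\eps$, whereas the minimax rate is $\widetilde\Theta(SAH^4/\eps^2)$. One instance with logarithmically many states defeats every deterministic schedule of batch sizes and step sizes. We then let the critic put weight $\beta$ on the updated policy and $1-\beta$ on the current one. The resulting method is nearly minimax optimal if and only if $\beta\ge1/2$. For every fixed $\beta<1/2$, the whole factor of $H$ is lost on instances of polynomial size. Our upper bounds hold for the last iterate with batches of size one, and for the backward sweep they cover all $0<\eps\le H$.
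\end{abstract}

\section{Introduction}
\label{sec:intro}

Policy optimization in reinforcement learning alternates between two tasks. A critic estimates action values, and an actor shifts probability toward the actions with larger estimates. In tabular softmax natural policy gradient (NPG) \citep{kakade2001}, the actor performs an exponential-weights update at each state. The standard critic estimates the action values of the current policy, and unbiasedness is usually regarded as a desirable property of the estimate.

For a finite-horizon Markov decision process (MDP) with horizon-dependent transitions, \citet{barua2026b} showed that the last iterate of a sample-based NPG is $\eps$-optimal in expectation after $O(SAH^4\log A/\eps^2)$ queries to a generative model. They also showed that every algorithm needs $\Omega(SAH^4/\eps^2)$ queries. Their exact and sample-based methods are organized differently. The exact method evaluates $\pi_t$ at all horizons before it changes any decision rule. The sample-based method sweeps backward, updates the rule at horizon $h$, and passes the value of the \emph{updated} rule to horizon $h-1$. That rule was fitted to the same samples, so the value passed back is biased upward.

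The difference looks minor. Under the small step sizes of that paper, $\pi_t$ and $\pi_{t+1}$ agree within a factor of $e^{1/(4H)}$ at every action. Moreover, much of the analysis there is spent on a bias that would vanish if $\pi_t$ were used. Is the unbiased method also minimax optimal? If not, how much of the updated policy does the critic need?

We study the method NPG$(\beta)$, whose critic evaluates $(1-\beta)\pi_t+\beta\pi_{t+1}$. Standard NPG is $\beta=0$, and the backward sweep is $\beta=1$. We prove three results.
\begin{enumerate}
\item \textbf{Last-iterate guarantees for every weight:}
With batches of size one, $O(SAH^5\log A/\eps^2)$ queries suffice for every $\beta$. For $\beta\ge1/2$ and $\eps\le1$, $O(SAH^4\log A/\eps^2)$ queries suffice. At $\beta=1$ the latter bound holds for all $\eps\le H$.

\item \textbf{Tight sample complexity of standard NPG:}
NPG$(0)$ needs $\Omega(SAH^5\log A/\eps^2)$ queries under every deterministic schedule. This matches the upper bound up to a universal constant, for every $A\ge2$, once $S$ exceeds a logarithmic quantity. Returning the best iterate or an average of iterates does not help.

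\item \textbf{A sharp threshold:}
For every $\beta<1/2$, NPG$(\beta)$ needs $\Omega((1-2\beta)^2SAH^5/\eps^2)$ queries on instances with polynomially many states and actions. The worst-case horizon exponent is therefore $5$ for $\beta<1/2$ and $4$ for $\beta\ge1/2$.
\end{enumerate}

\section{Related Literature}
\label{sec:related}

The closest work is \citet{barua2026b}, whose sampling model, update, and performance criterion we adopt. Exact finite-horizon NPG is analyzed by \citet{barua2026a}. The rate $\widetilde O(SAH^4/\eps^2)$ is also attained by model-based planning \citep{li2024breaking} and by Q-FTRL \citep{li2022}. Table~\ref{tab:comparison} compares the NPG bounds.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Method & Source & Transition queries & Conditions\\
\midrule
Any algorithm & \citet{barua2026b} & $\Omega(SAH^4/\eps^2)$ & \\
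$\beta=1$, doubling batches & \citet{barua2026b} & $O(SAH^4\log(2SA)/\eps^2)$ & $\eps\le H$\\
$\beta=1$, batch size $2$ & \citet{barua2026b} & $O(SAH^4\log A/\eps^2)$ & $\eps\le1$\\
\midrule
$\beta=1$, batch size $1$ & Corollary~\ref{cor:upper} & $O(SAH^4\log A/\eps^2)$ & $\eps\le H$\\
$\beta\ge1/2$, batch size $1$ & Corollary~\ref{cor:upper} & $O(SAH^4\log A/\eps^2)$ & $\eps\le1$\\
$\beta=0$, best schedule & Corollary~\ref{cor:unbiased} & $\Theta(SAH^5\log A/\eps^2)$ & $(\ast)$\\
Fixed $\beta<1/2$, best schedule & Corollaries~\ref{cor:upper}, \ref{cor:threshold} & $\widetilde\Theta(SAH^5/\eps^2)$ & $(\ast\ast)$\\
\bottomrule
\end{tabular}
\caption{Sample complexity for an expected last-iterate gap of $\eps$. All lower bounds assume that $\eps/H$ is below a universal constant. In $(\ast)$, $S$ is at least logarithmic in the other parameters. In $(\ast\ast)$, $S$ and $A$ are at least polynomially large.}
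\label{tab:comparison}
\end{table}

Critics that evaluate the current policy have mostly been analyzed in discounted MDPs. \citet{lan2023} obtains the fifth power of the effective horizon for a random iterate. \citet{xiao2022} and \citet{johnson2023} obtain the eighth power for the last iterate. Recent sample lower bounds in policy optimization apply to all algorithms with a given oracle \citep{arda2026,cesani2026,paczolay2026}, so they do not separate NPG from other methods. \citet{krishnamurthy2025} give algorithm-specific lower bounds for policy search with a restricted policy class and a worst-case oracle. We know of no earlier proof that sampling noise alone keeps standard NPG from the minimax rate under generative access.

Our second result is analogous to the theorem of \citet{li2024q} that Q-learning loses one factor of the effective horizon. The causes are opposite. Q-learning is harmed by overestimation, which Double Q-learning was designed to remove \citep{hasselt2010}. In our setting, removing the overestimation is what costs the factor of $H$.

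In adversarial MDPs, the usual analysis of state-wise exponential weights adds up local regrets and gives $O(H^2\sqrt{T\log A})$ regret over $T$ episodes \citep{cai2020}. Sharper guarantees for online policy optimization have been obtained by propagating bonuses or regularized values backward, or by exploiting variances \citep{luo2021,moulin2023,litsuchiya2026,schlisselberg2026}. Our upper bound uses a cancellation of this kind, with the critic's bias in the role of the bonus. \citet{levy2026} prove a regret lower bound for local algorithms that learn from trajectory returns. Our lower bounds concern a fixed MDP with known rewards, and every weight $\beta$ receives the same samples.

Several techniques in the proofs are borrowed. The total-variance argument follows \citet{azar2013}, and \citet{li2022} combine such an argument with variance-based regret bounds. The passage to the last iterate is the suffix-averaging method of \citet{shamir2013} with linearly decreasing steps \citep{defazio2023,zamani2023}, which \citet{barua2026b} applied to NPG. The lower bounds use a blocking argument of \citet{montgomery1990} and a discrete version of the forward--backward martingale decomposition of \citet{lyons1988}.

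\section{Problem Formulation}
\label{sec:formulation}

\subsection{Finite-horizon MDPs with generative access}

An \emph{instance} consists of finite sets $\mathcal S$ and $\mathcal A$ of sizes $S$ and $A\ge2$, a horizon $H\ge2$, known rewards $R^h(s,a)\in[0,1]$ for $1\le h\le H$, unknown kernels $P^h(\cdot\mid s,a)$ for $h<H$, and an initial distribution $\rho$. The values of a Markov policy $\pi=(\pi^1,\dots,\pi^H)$ are determined by
\[
Q^{\pi,H}=R^H,\qquad Q^{\pi,h}=R^h+P^hV^{\pi,h+1}\ \ (h<H),\qquad
V^{\pi,h}(s)=\langle\pi^h(\cdot\mid s),Q^{\pi,h}(s,\cdot)\rangle .
\]
For a function $v$ on $\mathcal S$, put $v(\rho)=\sum_s\rho(s)v(s)$. The optimality gap is
\[
\Gap(\pi):=\max_\nu V^{\nu,1}(\rho)-V^{\pi,1}(\rho).
\]
A transition query at $(h,s,a)$ returns an independent sample from $P^h(\cdot\mid s,a)$. Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$.

\subsection{NPG update rule with a weighted critic}

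A \emph{schedule with budget $n$} is a deterministic sequence $(m_t,\eta_t)_{t=0}^{T-1}$ of positive integer batch sizes and positive step sizes with $\sum_tm_t\le n$. Iteration $t$ makes $m_t$ fresh queries at each $(h,s,a)$ with $h<H$. Let $(\bar P_t^hv)(s,a)$ be the average of $v$ over the returned states. The run makes $SA(H-1)\sum_tm_t$ queries in total.

Fix $\beta\in[0,1]$. NPG$(\beta)$ starts at the uniform policy $\pi_0$. In iteration $t$ it computes, for $h=H,\dots,1$,
\begin{align}
\widehat Q_t^h&=R^h+\bar P_t^hf_t^{h+1}\qquad(\widehat Q_t^H=R^H),\label{eq:critic}\\
\pi_{t+1}^h(a\mid s)&\propto\pi_t^h(a\mid s)\exp\bigl(\eta_t\widehat Q_t^h(s,a)\bigr),\label{eq:actor}\\
f_t^h(s)&=\bigl\langle(1-\beta)\pi_t^h(\cdot\mid s)+\beta\pi_{t+1}^h(\cdot\mid s),\ \widehat Q_t^h(s,\cdot)\bigr\rangle.\label{eq:backup}
\end{align}
It returns $\pi_T$. By backward induction, $\widehat Q_t^h$ and $f_t^h$ take values in $[0,H-h+1]$.

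Let $\mathcal F_t$ be generated by the samples drawn before iteration $t$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. For $\beta=1$, equations \eqref{eq:critic}--\eqref{eq:backup} are the algorithm of \citet{barua2026b}. For $\beta=0$, $\widehat Q_t$ is the action-value function of $\pi_t$ in the empirical MDP of the current batch. Independence across horizons then gives
\begin{equation}
\label{eq:unbiased}
\E_t\widehat Q_t^h=Q^{\pi_t,h},\qquad \E_tf_t^h=V^{\pi_t,h}\qquad(\beta=0).
\end{equation}

For given $S,A,H$, let $N_\beta(\eps)$ be the smallest number of queries made by a schedule under which NPG$(\beta)$ has $\E\Gap(\pi_T)\le\eps$ on every instance.

\subsection{A family of stopping MDPs}
\label{subsec:family}

Both lower bounds use one construction. Its parameters are an integer $K\ge1$, a number $0<\alpha\le1/H$, and a finitely supported distribution $\mu$ on $[-1,1]$ with mean zero. Put $L=\lfloor H/2\rfloor$ and $D=(H-L)/2$. There are decision states $s_1,\dots,s_K$ and an absorbing payoff state $g_x$ for each $x$ in the support of $\mu$. The distribution $\rho$ is uniform on the decision states, and the actions are $0,\dots,A-1$.
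\begin{itemize}
\item At a decision state and a horizon $h\le L$, action $0$ (\emph{continue}) earns $D\alpha$ and moves to a uniformly random decision state. Every other action (\emph{stop}) earns $0$ and moves to $g_x$ with $x\sim\mu$. Payoff states earn $0$ at these horizons.
\item At horizons $h>L$, all states are absorbing. Under every action, a decision state earns $1/2$ and $g_x$ earns $(1+x)/2$.
\end{itemize}
Unreachable absorbing states may be added to obtain any larger $S$.

The horizons after $L$ contribute expected reward $D$ under every policy, so it is optimal always to continue. Let $p^h=K^{-1}\sum_i\pi^h(0\mid s_i)$. The probability that $\pi$ continues at each of the first $h$ horizons is $p^1\cdots p^h$. Since $D\ge H/4$ and $L\ge H/3$,
\begin{equation}
\label{eq:family-gap}
\Gap(\pi)=D\alpha\sum_{h=1}^L\bigl(1-p^1\cdots p^h\bigr)\ge\frac{\alpha H^2}{12}\,(1-p^1).
\end{equation}

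\section{Last-Iterate Guarantees}
\label{sec:upper}

We begin with an upper bound for all weights. Its last term shows where the value $1/2$ enters.

\begin{thm}[NPG with batches of size one]
\label{thm:upper}
Let $\beta\in[0,1]$, $n\ge1$, and $0<\eta\le1/H$. Use $T=n$, $m_t=1$, and $\eta_t=\eta\,(1-\frac t{n+1})$. On every instance, NPG$(\beta)$ satisfies
\[
\E\Gap(\pi_n)\le\frac{2H\log A}{\eta n}+30\eta H^2+\frac54\,\eta H^3\Bigl(\frac12-\beta+\frac{\eta H}8\Bigr)_+ .
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}.

\begin{cor}[Sample complexity]
\label{cor:upper}
Let $0<\eps\le H$.
\begin{enumerate}
\item[(a)] For every $\beta\in[0,1]$, $N_\beta(\eps)\le SA(H-1)\lceil128H^4\log A/\eps^2\rceil$.
\item[(b)] If $\beta\ge1/2$ and $\eps\le1+(2\beta-1)H$, then $N_\beta(\eps)\le SA(H-1)\lceil256H^3\log A/\eps^2\rceil$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), take $\eta=\eps/(32H^3)$. The last two terms in Theorem~\ref{thm:upper} sum to at most $16\eta H^3=\eps/2$. For (b), take $\eta=\eps/(64H^2)$. The last term equals $\frac54\eta H^2(\eps/512-(\beta-\frac12)H)_+\le2\eta H^2$, so the last two terms sum to at most $32\eta H^2=\eps/2$. In each case, taking $n$ to be the displayed ceiling makes the first term at most $\eps/2$.
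\end{proof}

\begin{rem}[Relation to the existing upper bound]
The small-step analysis of \citet{barua2026b} assumes $m_t\ge2$ and $\eta_t\le1/(4H^2)$. Lemma~\ref{lem:bias} controls the bias inside each empirical MDP, which permits $m_t=1$ and $\eta_t\le1/H$. This is why part (b) covers all $\eps\le H$ when $\beta=1$.
\end{rem}

\section{Sample-Complexity Lower Bounds}
\label{sec:lower}

In both theorems of this section, the instance is chosen before the schedule. The bounds therefore hold even for a schedule tuned with full knowledge of the MDP.

\subsection{NPG with an unbiased critic}

\begin{thm}[Lower bound for standard NPG]
\label{thm:unbiased}
There are universal constants $c\in(0,1)$ and $C$ with the following property. For all integers $A,H\ge2$, $n\ge1$, and $S\ge C\log(nH)$, there is an instance on which, under every schedule with budget $n$, NPG$(0)$ satisfies
\[
\min_{0\le t\le T}\Gap(\pi_t)\ge c\min\Bigl\{H,\ H^2\sqrt{\frac{\log A}n}\Bigr\}
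\]
with probability at least $3/4$.
\end{thm}

The proof, in Appendix~\ref{app:unbiased}, is a backward induction on the horizon. If the later decision rules stop with constant probability, an unbiased critic credits continuing with only a constant number of the rewards $D\alpha$. This advantage is hidden by the noise in the stopping payoffs, so the present rule also stops with constant probability. The optimal policy collects $L$ such rewards.

\begin{cor}[Tight sample complexity]
\label{cor:unbiased}
With $c,C$ as in Theorem~\ref{thm:unbiased}, let $0<\eps\le cH/2$ and $S\ge C\log(H^5\eps^{-2}\log A)$. Then, with universal implied constants,
\[
N_0(\eps)=\Theta\Bigl(\frac{SAH^5\log A}{\eps^2}\Bigr).
\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:unbiased} with $n=\lfloor c^2H^4\log A/(4\eps^2)\rfloor\ge1$. Its bound is at least $2\eps$, so every schedule with budget $n$ has expected gap at least $3\eps/2$. Hence $N_0(\eps)\ge SA(H-1)(n+1)$. Corollary~\ref{cor:upper}(a) gives the upper bound.
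\end{proof}

\begin{rem}[Averaging and exact continuation values]
The proof bounds $p^1$, which is linear in the policy. Theorem~\ref{thm:unbiased} therefore also holds for every convex combination of the iterates. It remains true if $f_t^{h+1}$ in \eqref{eq:critic} is replaced by the exact value $V^{\pi_t,h+1}$. The proof is then unchanged, except that the terms $e_\tau^j$ vanish. Thus the loss is not caused by evaluation errors accumulating across horizons.
\end{rem}

\subsection{NPG with a weight below one half}

\begin{thm}[Lower bound below the threshold]
\label{thm:below}
There are universal constants $c\in(0,1)$ and $C$ with the following property. Let $0\le\beta<1/2$, $\zeta:=1-2\beta$, $H\ge2$, and $n\ge1$, and suppose that
\begin{equation}
\label{eq:sizes}
A\ge(nH)^{C/\zeta^2},\qquad S\ge C\zeta^{-1}n^2H\log^2A .
\end{equation}
Then there is an instance on which, under every schedule with budget $n$, NPG$(\beta)$ satisfies
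\[
\min_{0\le t\le T}\Gap(\pi_t)\ge c\min\Bigl\{H,\ \frac{\zeta H^2}{\sqrt n}\Bigr\}
\]
with probability at least $3/4$.
\end{thm}

The proof is in Appendix~\ref{app:below}. Call NPG$(\beta)$ \emph{nearly minimax optimal} if
\[
N_\beta(\eps)\le SAH^4\eps^{-2}\operatorname{polylog}(SAH/\eps)\qquad\text{for all }S,A,H\ge2\text{ and }0<\eps\le1,
\]
where the polylogarithm may depend on $\beta$.

\begin{cor}[Sharp threshold]
\label{cor:threshold}
NPG$(\beta)$ is nearly minimax optimal if and only if $\beta\ge1/2$. More precisely, with the notation of Theorem~\ref{thm:below}, let $\beta<1/2$ and $0<\eps\le cH/2$, and suppose that \eqref{eq:sizes} holds with $H^4/\eps^2$ in place of $n$. Then
\[
N_\beta(\eps)\ge\frac{c^2(1-2\beta)^2}8\cdot\frac{SAH^5}{\eps^2}.
\]
\end{cor}

\begin{proof}
Let $n=\lfloor c^2\zeta^2H^4/(4\eps^2)\rfloor$. If $n\ge1$, Theorem~\ref{thm:below} shows that every schedule with budget $n$ has expected gap at least $3\eps/2$. Hence $N_\beta(\eps)\ge SA(H-1)(n+1)$, which also holds when $n=0$. This proves the displayed bound. Now fix $\beta<1/2$, set $\eps=1$, and let $H\to\infty$. The smallest admissible $A$ and $S$ are polynomial in $H$, so no polylogarithm absorbs the extra factor of $H$. The case $\beta\ge1/2$ is Corollary~\ref{cor:upper}(b).
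\end{proof}

\begin{rem}[The origin of the threshold]
The following is an informal summary of the proof. The stopping actions at a state are equally good, but the luckiest one acquires a large accumulated score. Over time, the state passes a fraction of about $2\beta$ or less of this score to the preceding horizon. There the continue action competes with a new set of equally lucky stopping actions. When $2\beta<1$ it loses, and the rewards for continuing are never passed further back.
\end{rem}

\section{Conclusion}

The backward sweep is essential to the statistical efficiency of this sample-based NPG. Evaluating the current policy without bias raises the sample complexity to $\Theta(SAH^5\log A/\eps^2)$. A critic that mixes the current and updated policies recovers the minimax horizon dependence exactly when the updated policy has weight at least one half.

Two restrictions remain. The lower bounds assume fresh batches and a deterministic schedule, so they do not cover sample reuse or step sizes chosen from the data. Also, for $0<\beta<1/2$ the hard instance has polynomially many actions, with a degree that grows as $\beta$ approaches $1/2$. We do not know whether the threshold is still $1/2$ when $A$ is fixed.

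\appendix
\section*{Appendix}

\section{Supporting lemmas for the last-iterate guarantee}
\label{app:upper}

\begin{lem}[One update at one state]
\label{lem:local}
Let $p$ be a distribution on $\mathcal A$ with full support, let $z\in[0,H]^{\mathcal A}$, and let $0<\eta\le1/H$. Put $p^+\propto pe^{\eta z}$ and $f=\langle(1-\beta)p+\beta p^+,z\rangle$. Then
\begin{equation}
\label{eq:local-bias}
0\le f-\langle p,z\rangle\le2\eta\Var_p(z),
\end{equation}
and every distribution $\nu$ on $\mathcal A$ satisfies
\begin{equation}
\label{eq:local-regret}
\eta\bigl(\langle\nu,z\rangle-f\bigr)\le\KL(\nu\|p)-\KL(\nu\|p^+)+\frac{\eta^2H^2}4\Bigl(\frac12-\beta+\frac{\eta H}8\Bigr)_+ .
\end{equation}
\end{lem}

\begin{proof}
Let $\Lambda(x)=\log\sum_ap(a)e^{xz(a)}$. Its first three derivatives are the mean, variance, and third central moment of $z$ under the distribution proportional to $pe^{xz}$. Hence $0\le\Lambda''\le H^2/4$ and $|\Lambda'''|\le H\Lambda''$. In particular, $\Lambda''(x)\le e^{Hx}\Var_p(z)$ for $x\ge0$. Since $f-\langle p,z\rangle=\beta\int_0^\eta\Lambda''$ and $\int_0^\eta e^{Hx}dx\le2\eta$, we obtain \eqref{eq:local-bias}.

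Next, $\KL(\nu\|p)-\KL(\nu\|p^+)=\eta\langle\nu,z\rangle-\Lambda(\eta)$, so it remains to bound $\Lambda(\eta)-\eta f$. Taylor's formula and integration by parts give
\begin{align*}
\Lambda(\eta)-\eta f
&=\int_0^\eta\bigl((1-\beta)\eta-x\bigr)\Lambda''(x)\,dx\\
&=\Bigl(\frac12-\beta\Bigr)\eta\int_0^\eta\Lambda''(x)\,dx-\int_0^\eta\frac{x(\eta-x)}2\Lambda'''(x)\,dx
\le\eta\Bigl(\frac12-\beta+\frac{\eta H}8\Bigr)\int_0^\eta\Lambda''(x)\,dx .
\end{align*}
The last integral lies in $[0,\eta H^2/4]$.
\end{proof}

\begin{lem}[Bias of the critic]
\label{lem:bias}
If $\eta_t\le1/H$, then $\E_tf_t^1(\rho)\le V^{\pi_t,1}(\rho)+6\eta_tH^2$.
\end{lem}

\begin{proof}
Fix all samples up to and including iteration $t$. Let $\widetilde V^h$ and $\widetilde d^h$ be the value function and the horizon-$h$ state distribution of $\pi_t$ in the MDP with kernels $\bar P_t^h$ and initial distribution $\rho$. Define
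\[
b^h(s)=f_t^h(s)-\langle\pi_t^h(\cdot\mid s),\widehat Q_t^h(s,\cdot)\rangle,\qquad
\sigma^h(s)=\Var_{\pi_t^h(\cdot\mid s)}\bigl(\widehat Q_t^h(s,\cdot)\bigr).
\]
By \eqref{eq:critic}, $f_t$ is the value of $\pi_t$ in that MDP with rewards $R^h+b^h$. Therefore
\begin{equation}
\label{eq:bonus}
\sum_{h=1}^H\langle\widetilde d^h,b^h\rangle=f_t^1(\rho)-\widetilde V^1(\rho)\le H .
\end{equation}
Jensen's inequality and the value ranges give $(\widehat Q_t^h)^2\le\bar P_t^h[(f_t^{h+1})^2]+2(H-h)+1$, where the first term is absent at $h=H$. Since $b^h\ge0$, we also have $(f_t^h-b^h)^2\ge(f_t^h)^2-2Hb^h$. With $U_h=\langle\widetilde d^h,(f_t^h)^2\rangle$ and $U_{H+1}=0$, these inequalities yield
\[
\langle\widetilde d^h,\sigma^h\rangle\le U_{h+1}-U_h+2(H-h)+1+2H\langle\widetilde d^h,b^h\rangle .
\]
Summing over $h$ and using \eqref{eq:bonus} gives $\sum_h\langle\widetilde d^h,\sigma^h\rangle\le3H^2$. By \eqref{eq:local-bias}, $b^h\le2\eta_t\sigma^h$, so $f_t^1(\rho)-\widetilde V^1(\rho)\le6\eta_tH^2$ for every realization. Finally, $\E_t\widetilde V^1=V^{\pi_t,1}$ by independence across horizons, as in \eqref{eq:unbiased}.
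\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
For the analysis, append an iteration $t=n$ with $m_n=1$ and $\eta_n=\eta/(n+1)$. It does not affect $\pi_n$. Put
\[
G=6H^2+\frac{H^3}4\Bigl(\frac12-\beta+\frac{\eta H}8\Bigr)_+ .
\]
For a policy $\nu$ with state distributions $d^{\nu,h}$ in the true MDP, define
\[
\Phi_t(\nu)=\sum_{h,s}d^{\nu,h}(s)\KL\bigl(\nu^h(\cdot\mid s)\,\|\,\pi_t^h(\cdot\mid s)\bigr).
\]
These quantities are nonnegative and bounded for each $t$, and $\Phi_0(\nu)\le H\log A$.

Let $\nu$ be $\mathcal F_t$-measurable. Apply \eqref{eq:local-regret} at each $(h,s)$ with step size $\eta_t$, multiply by $d^{\nu,h}(s)$, sum, and take $\E_t$. Since $\E_t\widehat Q_t^h=R^h+P^h\E_tf_t^{h+1}$, the left side telescopes to $\eta_t(V^{\nu,1}(\rho)-\E_tf_t^1(\rho))$. Lemma~\ref{lem:bias} then gives
\begin{equation}
\label{eq:one-step}
\eta_t\bigl(V^{\nu,1}(\rho)-V^{\pi_t,1}(\rho)\bigr)\le\Phi_t(\nu)-\E_t\Phi_{t+1}(\nu)+G\eta_t^2 .
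\end{equation}

Let $\delta_t=\E\Gap(\pi_t)$, $W_t=\sum_{\tau=t}^n\eta_\tau$, and $\bar\delta_t=W_t^{-1}\sum_{\tau=t}^n\eta_\tau\delta_\tau$. The steps decrease, so $\sum_{\tau=t}^n\eta_\tau^2\le\eta_tW_t$. Summing the expectation of \eqref{eq:one-step} over all iterations with $\nu$ optimal gives
\[
\bar\delta_0\le\frac{H\log A}{W_0}+G\eta\le\frac{2H\log A}{\eta n}+G\eta .
\]
Summing it over iterations $t,\dots,n$ with $\nu=\pi_t$, for which $\Phi_t(\nu)=0$, gives $\bar\delta_t-\delta_t\le G\eta_t$. Hence, for $t<n$,
\[
\bar\delta_{t+1}-\bar\delta_t=\frac{\eta_t}{W_{t+1}}(\bar\delta_t-\delta_t)
\le\frac{G\eta_t^2}{W_{t+1}}=\frac{2G\eta}{n+1}\cdot\frac{n+1-t}{n-t}\le\frac{4G\eta}{n+1}.
\]
Adding these inequalities yields $\delta_n=\bar\delta_n\le2H\log A/(\eta n)+5G\eta$, as claimed.
\end{proof}

\section{Properties of NPG on the stopping family}
\label{app:family}

Fix an instance from Section~\ref{subsec:family} and a schedule with budget $n$. At payoff states, and at all states after horizon $L$, the actions are identical and deterministic. Thus $f_t^h(g_x)=D(1+x)$ for $h\le L+1$, and $f_t^{L+1}(s_i)=D$.

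On decision states, put $q_t^h=\widehat Q_t^h/D-1$ and $u_t^h=f_t^h/D-1$. Then $u_t^{L+1}=0$, and for $h\le L$,
\begin{equation}
\label{eq:normalized}
q_t^h(s_i,0)=\alpha+\frac1{m_t}\sum_{\ell=1}^{m_t}u_t^{h+1}(Y_\ell),\qquad
q_t^h(s_i,k)=\frac1{m_t}\sum_{\ell=1}^{m_t}X_{k,\ell}\quad(k\ge1).
\end{equation}
Here the $Y_\ell$ are uniform decision states and $X_{k,\ell}\sim\mu$. All these variables are independent and are drawn afresh for each $(t,h,i)$. The value $u_t^h(s_i)$ is the average of $q_t^h(s_i,\cdot)$ under $(1-\beta)\pi_t^h+\beta\pi_{t+1}^h$. Consequently, $|q_t^h|$ and $|u_t^h|$ are at most $1+L\alpha\le2$.

The step sizes are arbitrary, so in the rest of the appendix we write $\eta_t$ for $D\eta_t$. With this convention, $\pi_t^h(\cdot\mid s_i)$ is the softmax of the \emph{scores} $\sum_{\tau<t}\eta_\tau q_\tau^h(s_i,\cdot)$. Define
\[
\Gamma_t=\sum_{\tau<t}\eta_\tau,\qquad v_t=\sum_{\tau<t}\frac{\eta_\tau^2}{m_\tau},\qquad
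p_t^h=\frac1K\sum_{i=1}^K\pi_t^h(0\mid s_i).
\]
By the Cauchy--Schwarz inequality, $\Gamma_t\le\sqrt{nv_t}$. There are at most $nH/2$ pairs $(h,t)$ with $1\le h\le L$ and $1\le t\le T$.

\section{Supporting lemma for the unbiased critic}
\label{app:unbiased}

Put $\omega=\min\{1,\sqrt{\log A/n}\}$.

\begin{lem}[The best stopping action]
\label{lem:rademacher}
Let $w\in\mathbb R^n$. Let $Z_1,\dots,Z_{A-1}$ be independent copies of $\sum_jw_jX_j$, where the $X_j$ are independent uniform signs. Then
\[
\Prob\Bigl(\max_kZ_k\ge\frac{\|w\|_2}4+\frac{\omega\|w\|_1}{12}\Bigr)\ge\frac1{23}.
\]
\end{lem}

\begin{proof}
For an index set $I$, the sum $\sum_{j\in I}w_jX_j$ is symmetric and has fourth moment at most $3\|w_I\|_2^4$. By the Paley--Zygmund inequality, it is at least $\|w_I\|_2/2$ with probability at least $3/32>1/11$.

Partition $\{1,\dots,n\}$ into $b=\min\{n,\lceil\log_{11}A\rceil\}$ blocks of size at most $2n/b$. Since $b/(2n)\ge\omega^2/9$,
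\[
\sum_I\|w_I\|_2\ge\max\Bigl\{\|w\|_2,\ \sqrt{\frac b{2n}}\,\|w\|_1\Bigr\}\ge\frac{\|w\|_2}2+\frac{\omega\|w\|_1}6 .
\]
The blocks are independent, so each $Z_k$ reaches the stated level with probability at least $11^{-b}\ge1/(11A)$. There are $A-1\ge A/2$ independent copies. At least one of them succeeds with probability at least $1-e^{-1/22}\ge1/23$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbiased}}

\begin{proof}
Let $\mu$ be uniform on $\{-1,1\}$, and set
\[
K=S-2,\qquad c_0=\frac1{24000},\qquad\alpha=\min\Bigl\{\frac1H,\ \frac{c_0\omega}{12}\Bigr\}.
\]
We show that, with probability at least $3/4$,
\begin{equation}
\label{eq:stuck}
p_t^h\le1-c_0\qquad\text{for all }h\le L\text{ and }0\le t\le T .
\end{equation}
By \eqref{eq:family-gap}, every iterate then has gap at least $c_0\alpha H^2/12$, which proves the theorem. The case $t=0$ holds because $p_0^h=1/A$.

Write $\bar u_t^h=K^{-1}\sum_iu_t^h(s_i)$. For $t\ge1$, define the event
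\[
E_t^h=\Bigl\{\sum_{\tau<t}\eta_\tau(\alpha+\bar u_\tau^{h+1})\le\frac{\sqrt{v_t}}8+\frac{\omega\Gamma_t}{12}\Bigr\}.
\]

\emph{Step 1: on $E_t^h$, the rule at horizon $h$ stops often.}
Condition on the samples of all iterations at horizons greater than $h$. They determine every $u_\tau^{h+1}$, and hence $E_t^h$. The schedule is deterministic, so the samples at horizon $h$ remain independent with their original laws. By \eqref{eq:normalized}, the scores at $(h,t)$ are conditionally independent across states and actions.

The score of action $0$ has conditional mean $\sum_{\tau<t}\eta_\tau(\alpha+\bar u_\tau^{h+1})$ and conditional variance at most $4v_t$. By Cantelli's inequality, it is at most its mean plus $\sqrt{v_t}/8$ with probability at least $1/257$. Each stopping score is a sum of at most $n$ signs with weights $\eta_\tau/m_\tau$. The weight vector has $\|w\|_2=\sqrt{v_t}$ and $\|w\|_1=\Gamma_t$, and Lemma~\ref{lem:rademacher} applies after padding it with zeros.

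On $E_t^h$, therefore, some stopping score at $s_i$ is at least the score of action $0$ with conditional probability at least $1/(23\cdot257)\ge4c_0$. In that case $\pi_t^h(0\mid s_i)\le1/2$. The $K$ conditionally independent variables $1-\pi_t^h(0\mid s_i)\in[0,1]$ thus have means at least $2c_0$. Hoeffding's inequality gives
\begin{equation}
\label{eq:bad1}
\Prob\bigl(E_t^h\cap\{p_t^h>1-c_0\}\bigr)\le e^{-2c_0^2K}.
\end{equation}

\emph{Step 2: the noise shared by the decision states is small.}
For $j\le L$, let
\[
e_\tau^j=\bar u_\tau^j-p_\tau^j(\alpha+\bar u_\tau^{j+1}).
\]
Condition on everything drawn before the horizon-$j$ batch of iteration $\tau$. Because $\beta=0$, the variable $e_\tau^j$ is a sum of independent centered samples with the fixed coefficients $\pi_\tau^j(k\mid s_i)/(Km_\tau)$. Each sample ranges over an interval of length at most $4$. By Hoeffding's lemma, $e_\tau^j$ is conditionally sub-Gaussian with variance proxy $4/(Km_\tau)$.

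Put $\widetilde p_\tau^{\,l}=\min\{p_\tau^l,1-c_0\}$ and
\[
M_t^h=\sum_{\tau<t}\eta_\tau\sum_{j=h+1}^L\Bigl(\prod_{l=h+1}^{j-1}\widetilde p_\tau^{\,l}\Bigr)e_\tau^j .
\]
Each product is $\mathcal F_\tau$-measurable and at most $(1-c_0)^{j-h-1}$. In the order in which the batches are drawn, $M_t^h$ is therefore a sum of martingale differences with total variance proxy at most $4v_t/(c_0K)$. Hence
\begin{equation}
\label{eq:bad2}
\Prob\bigl(M_t^h>\sqrt{v_t}/8\bigr)\le e^{-c_0K/512}\le e^{-2c_0^2K}.
\end{equation}

\emph{Step 3: backward induction.}
The union of the events in \eqref{eq:bad1} and \eqref{eq:bad2} over all $(h,t)$ has probability at most $nHe^{-2c_0^2K}$. This is at most $1/4$ when $C$ is large. Work outside this union, and suppose that \eqref{eq:stuck} holds at horizons $h+1,\dots,L$. For $h=L$ this assumption is vacuous. Unrolling the definition of $e_\tau^j$ gives
\[
\bar u_\tau^{h+1}=\sum_{j=h+1}^L\Bigl(\prod_{l=h+1}^{j-1}p_\tau^l\Bigr)\bigl(\alpha p_\tau^j+e_\tau^j\bigr).
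\]
At these horizons $p_\tau^l=\widetilde p_\tau^{\,l}$, so
\[
\sum_{\tau<t}\eta_\tau(\alpha+\bar u_\tau^{h+1})\le\frac{\alpha\Gamma_t}{c_0}+M_t^h\le\frac{\omega\Gamma_t}{12}+\frac{\sqrt{v_t}}8 .
\]
Thus $E_t^h$ holds for every $t\ge1$. Since the event in \eqref{eq:bad1} does not occur, $p_t^h\le1-c_0$. This completes the induction.
\end{proof}

\section{Supporting lemmas for weights below one half}
\label{app:below}

Assume \eqref{eq:sizes} with a sufficiently large universal constant $C$. Set
\[
K=1,\qquad\lambda=\sqrt{2\log A},\qquad\theta=\frac\zeta{64\sqrt n},\qquad
\kappa=\frac\theta{160\,n^{3/2}H\lambda^4},\qquad\alpha=\min\Bigl\{\frac1H,\theta\Bigr\}.
\]
Let $X'\sim\mathcal N(0,1/(4\lambda^2))$. Obtain $X$ by clipping $X'$ to $[-1,1]$ and then rounding toward zero to a multiple of $\kappa$. Let $\mu$ be the law of $X$. It is symmetric and has at most $2/\kappa+1$ atoms, so by \eqref{eq:sizes} the instance has at most $S$ states. We omit the single decision state from the notation.

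Generate each stopping sample in this way from its own independent Gaussian. Let $\xi_t^h\in\mathbb R^{A-1}$ be the vector of batch means of these Gaussians, and define
\[
Z_t^h=\sum_{\tau<t}\eta_\tau\xi_\tau^h,\qquad w_t^h=\softmax(Z_t^h),\qquad
y_t^h=\bigl\langle(1-\beta)w_t^h+\beta w_{t+1}^h,\ \xi_t^h\bigr\rangle .
\]
Thus $y_t^h$ is the value that horizon $h$ would pass back if there were no rounding and no continue action. Put $B_t=\sqrt{v_t}/2$. The coordinates of $Z_t^h$ are independent centered Gaussians with standard deviation $B_t/\lambda$. From $\Gamma_t\le\sqrt{nv_t}$ we get
\begin{equation}
\label{eq:theta}
\Gamma_t\le2\sqrt n\,B_t,\qquad\theta\Gamma_t\le\zeta B_t/32 .
\end{equation}
The \emph{lead} of a vector is the difference between its two largest coordinates.

\begin{lem}[Stability of softmax]
\label{lem:softmax}
Let $A\ge3$, and let $z\in\mathbb R^{A-1}$ have lead at least $b>0$. If $\|z'-z\|_\infty\le d\le b/4$, then
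\[
\|\softmax(z')-\softmax(z)\|_1\le\frac{8d\log A}b .
\]
\end{lem}

\begin{proof}
Every point of the segment from $z$ to $z'$ has lead at least $b/2$. Its softmax $w$ satisfies
\[
1-\max_kw_k\le\min\{1,Ae^{-b/2}\}\le\frac{2\log A}b,
\]
where the last step uses that $xe^{-x}$ decreases for $x\ge\log A\ge1$. The derivative of softmax in the direction $r=z'-z$ has $\ell_1$ norm
\[
\sum_kw_k|r_k-\langle w,r\rangle|\le2d\sum_{k\ne l}w_kw_l\le4d\bigl(1-\max_kw_k\bigr).
\]
Integrating along the segment proves the claim.
\end{proof}

\begin{lem}[Scores and values of the stopping actions]
\label{lem:gaussian}
With probability at least $3/4$, the following hold for all $h\le L$ and $1\le t\le T$.
\begin{enumerate}
\item[(i)] Every stopping sample is within $\kappa$ of its Gaussian.
\item[(ii)] At least $1/\theta$ coordinates of $Z_t^h$ are at least $(1-\zeta/8)B_t$.
\item[(iii)] The lead of $Z_t^h$ is at least $B_t/(20nH\lambda^2)$.
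\item[(iv)] $\sum_{\tau<t}\eta_\tau y_\tau^h\le(1-3\zeta/4)B_t$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\varphi$ and $F$ be the standard normal density and distribution function. We drop the index $h$.

(i) A sample is clipped with probability at most $2e^{-2\lambda^2}=2A^{-4}$, and there are at most $AnH$ stopping samples.

(ii) For large $C$ we have $\zeta\lambda\ge16$. Since $1-F(x)\ge\varphi(x+1)$ for $x\ge0$, a given coordinate reaches the stated level with probability at least
\[
\varphi\bigl((1-\zeta/16)\lambda\bigr)\ge\tfrac13A^{-1+\zeta/16}.
\]
The number of such coordinates is binomial with mean at least $A^{\zeta/16}/6$. By Chebyshev's inequality, it is at least $A^{\zeta/16}/12$ except with probability $24A^{-\zeta/16}$. This is enough, because for large $C$,
\[
A^{\zeta/16}\ge(nH)^{C/(16\zeta)}\ge2^{1/\zeta}(nH)^{C/32}\ge\frac{768\sqrt n}\zeta=\frac{12}\theta .
\]

(iii) Let $M$ be the maximum of $A-1$ independent standard normals, so $\E M\le\lambda$. For $r=1/(20nH\lambda)$, their lead exceeds $r$ with probability
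\[
(A-1)\int\varphi(x+r)F(x)^{A-2}\,dx=\E e^{-rM-r^2/2}\ge1-r\lambda-\frac{r^2}2\ge1-\frac1{10nH}.
\]
Multiplying by the standard deviation $B_t/\lambda$ gives (iii) for a fixed pair $(h,t)$.

(iv) Define $\chi_\tau$ by
\[
\eta_\tau\xi_\tau=Z_{\tau+1}-Z_\tau=\frac{v_{\tau+1}-v_\tau}{v_{\tau+1}}\,Z_{\tau+1}+\chi_\tau .
\]
The Gaussian vector $\chi_\tau$ is uncorrelated with $Z_{\tau+1}$ and with all later increments. It is therefore independent of $(Z_{\tau+1},\dots,Z_T)$. Its coordinates are independent and centered, with variance at most $(v_{\tau+1}-v_\tau)/(4\lambda^2)$. We now have
\begin{equation}
\label{eq:forward-backward}
\sum_{\tau<t}\eta_\tau y_\tau
=(1-\beta)\sum_{\tau<t}\langle w_\tau,\eta_\tau\xi_\tau\rangle
+\beta\sum_{\tau<t}\langle w_{\tau+1},\chi_\tau\rangle
+\beta\sum_{\tau<t}\frac{v_{\tau+1}-v_\tau}{v_{\tau+1}}\langle w_{\tau+1},Z_{\tau+1}\rangle .
\end{equation}
The first sum on the right is a martingale. The second is a martingale when $Z_t,Z_{t-1},\dots,Z_0$ are revealed in that order. Since $\|w_\tau\|_2\le1$, the term with index $\tau$ in either sum is conditionally Gaussian with variance at most $(v_{\tau+1}-v_\tau)/(4\lambda^2)$. Each of the two sums is thus sub-Gaussian with variance proxy $B_t^2/\lambda^2$. It exceeds $\zeta B_t/8$ with probability at most $e^{-\zeta^2\lambda^2/128}=A^{-\zeta^2/64}$.

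For each $t$, the largest coordinate of $Z_t$ exceeds $(1+\zeta/8)B_t$ with probability at most $A^{1-(1+\zeta/8)^2}\le A^{-\zeta/4}$. If this happens for no $t$, the third sum in \eqref{eq:forward-backward} is at most
\[
\frac{1+\zeta/8}2\sum_{\tau<t}\frac{v_{\tau+1}-v_\tau}{\sqrt{v_{\tau+1}}}
\le(1+\zeta/8)\sum_{\tau<t}\bigl(\sqrt{v_{\tau+1}}-\sqrt{v_\tau}\bigr)=2(1+\zeta/8)B_t .
\]
Because $2\beta=1-\zeta$, outside these events \eqref{eq:forward-backward} is at most
\[
\frac\zeta8B_t+(1-\zeta)\Bigl(1+\frac\zeta8\Bigr)B_t\le\Bigl(1-\frac{3\zeta}4\Bigr)B_t .
\]

By a union bound over all $(h,t)$, the total failure probability is at most
\[
\frac1{10}+nH\bigl(2A^{-3}+24A^{-\zeta/16}+2A^{-\zeta^2/64}+A^{-\zeta/4}\bigr)
\le\frac1{10}+29(nH)^{1-C/64}.
\]
Since $nH\ge2$, this is at most $1/4$ for large $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}

\begin{proof}
Work on the event of Lemma~\ref{lem:gaussian}. Let $\widetilde Z_t^h$ be the vector of actual stopping scores. By (i) and \eqref{eq:theta},
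\[
\|\widetilde Z_t^h-Z_t^h\|_\infty\le\kappa\Gamma_t\le2\kappa\sqrt n\,B_t .
\]
For $t\ge1$, the ratio of the last quantity to the lower bound in (iii) is $40\kappa n^{3/2}H\lambda^2=\theta/(4\lambda^2)\le1/4$. Since $8\log A=4\lambda^2$, Lemma~\ref{lem:softmax} gives
\begin{equation}
\label{eq:rounding}
\|\softmax(\widetilde Z_t^h)-w_t^h\|_1\le\theta .
\end{equation}
At $t=0$ the left side is zero.

We prove by backward induction on $h$ that
\begin{equation}
\label{eq:barrier}
\sum_{\tau<t}\eta_\tau u_\tau^h\le\Bigl(1-\frac\zeta2\Bigr)B_t\qquad\text{for all }1\le t\le T .
\end{equation}
This holds for $h=L+1$, where $u_\tau^{L+1}=0$. Suppose that it holds at $h+1$. By \eqref{eq:normalized}, \eqref{eq:theta}, and $\alpha\le\theta$, the score of action $0$ at $(h,t)$ is
\[
\alpha\Gamma_t+\sum_{\tau<t}\eta_\tau u_\tau^{h+1}\le\Bigl(1-\frac\zeta2+\frac\zeta{32}\Bigr)B_t .
\]
By (ii) and $\kappa\le\theta$, at least $1/\theta$ stopping actions have scores of at least $(1-\zeta/8-\zeta/32)B_t$. Each of them is more probable than action $0$, so
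\begin{equation}
\label{eq:rare}
p_t^h\le\theta\qquad\text{for all }0\le t\le T .
\end{equation}
For $t=0$ this uses $p_0^h=1/A$ and $A\ge1/\theta$, which follows from (ii).

By \eqref{eq:rounding} and \eqref{eq:rare}, $\pi_t^h$ is within $\ell_1$ distance $3\theta$ of the distribution that never continues and stops according to $w_t^h$. Since $|q_\tau^h|\le2$, and the stopping coordinates of $q_\tau^h$ are within $\kappa$ of those of $\xi_\tau^h$,
\[
|u_\tau^h-y_\tau^h|\le6\theta+\kappa\le7\theta\qquad\text{for all }\tau<T .
\]
Combining this with (iv) and \eqref{eq:theta} gives
\[
\sum_{\tau<t}\eta_\tau u_\tau^h\le\Bigl(1-\frac{3\zeta}4+\frac{7\zeta}{32}\Bigr)B_t\le\Bigl(1-\frac\zeta2\Bigr)B_t ,
\]
which is \eqref{eq:barrier} at $h$.

In particular, \eqref{eq:rare} holds at $h=1$. By \eqref{eq:family-gap}, every iterate satisfies
\[
\Gap(\pi_t)\ge\frac{\alpha H^2}{12}(1-\theta)\ge\frac1{24}\min\Bigl\{H,\ \frac{\zeta H^2}{64\sqrt n}\Bigr\}.
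\]
The theorem follows with $c=1/1536$.
\end{proof}

\end{document}
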